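\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Inverse moments of the optimal flow in stochastic linear-quadratic control with multi-dimensional state and regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic linear-quadratic problems with an $n$-dimensional state, one Brownian motion, regime switching and bounded random coefficients, under the standard definiteness condition. Chen and Luo showed that the inverse of the optimal fundamental matrix $\X$ has a moment of order greater than two when the control enters the diffusion weakly enough. We ask which moments it has in general. Let $\kappa$ bound the product of the uniform operator norms of $DR^{-1}D^{\top}$ and of the Riccati solution. Over this class, the critical exponent for negative moments of $\det\X$ is exactly $2/(n(\sqrt{1+\kappa}-1))$. The reciprocal of the critical exponent for $\X^{-1}$ is asymptotic to $\kappa/4+n\kappa^2/64$ as $\kappa\to0$ and to $n\sqrt\kappa/2$ as $\kappa\to\infty$, uniformly in $n$. In particular, the threshold in $\kappa$ for a moment of order greater than two is $3$ when $n=1$, and is asymptotic to $\sqrt{32/n}$ as $n\to\infty$.
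\end{abstract}

\section{Introduction}
The optimal state of a stochastic linear-quadratic (LQ, for short) problem depends linearly on its initial value: $X(t)=\X(t)x$. The inverse of the matrix $\X$ has a particular role in the theory. It recovers the initial state from the current one, it enters the variation of constants formula, and it turns the solution $(\X,\mathbf Y,\mathbf Z)$ of the Hamiltonian system into the solution $P=\mathbf Y\X^{-1}$ of the Riccati equation.

With deterministic coefficients, as in Wonham \cite{Wo}, the optimal feedback is bounded and $\X^{-1}$ has moments of all orders. Bismut \cite{Bi} introduced random coefficients, for which the Riccati equation is a backward stochastic differential equation, and Peng \cite{Pe} solved it under a restriction on the control in the diffusion. Tang \cite{Ta} settled the general definite case by proving that $\X$ is almost surely invertible. Sun et al.\ \cite{SXY} proved invertibility for uniformly convex costs. L\"u et al.\ \cite{LWZ} used a square-integrable inverse when the feedback belongs to $L^\infty(\Omega;L^2(0,T))$, and showed that the feedback need not belong to this space. In general $\X$ is a matrix stochastic exponential with BMO coefficients. Scalar exponentials of this kind are well understood (Kazamaki \cite{Ka}), but the scalar theory does not extend to matrices; see Delbaen and Tang \cite{DT} and Jackson \cite{Ja}. Positive moments of forward-backward systems were studied by Yong \cite{Yo} and by Meng and Yang \cite{MY}, when the diffusion depends weakly on $\mathbf Z$.

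For regime switching with random coefficients, Hu et al.\ \cite{HSX} treated a scalar state, and Wen et al.\ \cite{WLXZ} and Chen and Luo \cite{CL} a multi-dimensional one. The work closest to ours is \cite{CL}. Step 4 of its existence proof shows, for the fundamental matrices $\X_k$ of an iteration scheme, that
\begin{equation}\label{CL}
\E\Big[\sup_{0\le t\le T}|\X_k(t,i)^{-1}|^p\Big]<\infty\quad\text{for some }p>2,
\end{equation}
provided that $DR^{-1}D^\top$ is sufficiently small. Here $D$ is the coefficient of the control in the diffusion and $R$ is the control weight.

This raises the question of which moments $\X^{-1}$ really has, and whether the dimension matters. We know of no earlier sharp result on it. For the definite problem of \cite{CL}, we measure the coupling by a bound $\kappa$ on $\|DR^{-1}D^\top\|_\infty\|P\|_\infty$. We find the exact worst-case exponent for $1/\det\X$, for all $n$ and $\kappa$. For $\X^{-1}$ we find its order of magnitude for all $n$ and $\kappa$, and its exact asymptotics for small and for large $\kappa$, uniformly in $n$. Although $\X$ is always square integrable, the exponent of its inverse is of order $1/n$ for every fixed $\kappa>0$. Thus smallness cannot be removed from \eqref{CL}, and the right scale for it is $\kappa\approx n^{-1/2}$. The reason is that the $n$ eigenvalues of $P$ can be spent one after another to stretch a single row of $\X^{-1}$, and can then be restored together, with a probability that does not decay with $n$.

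Our tools come from Burkholder's method of special functions and zigzag martingales \cite{Bu1,Bu2}. The function in Section 3.2 is a matrix version of his $L^p$ function, taken with a negative exponent. The function $(1-r)e^r$ in Section 3.3 comes from his exponential inequality. For $n=2$ the determinant exponent is $1/(K-1)$ with $K=\sqrt{1+\kappa}$, which is also the exponent given by Astala's theorem \cite{As} for Jacobians of planar $K$-quasiconformal maps. See \cite{AIPS} for the link between Burkholder's and Astala's work. We use no result from quasiconformal theory.

Section 2 contains the setting and the main results. The moment estimates are proved in Section 3, and their sharpness in Section 4.

\section{Formulation of the problem and main results}
Fix $T>0$, a one-dimensional Brownian motion $W$, and an independent Markov chain $\alpha$ on $\mathcal M=\{1,\dots,\ell\}$ with generator $(q_{ij})$ and a given initial regime. Let $\mathcal F^W$ and $\mathcal F$ be the augmented filtrations of $W$ and of $(W,\alpha)$. We write $\mathbb S^n$ for the symmetric matrices, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The essential supremum of $\|\cdot\|$ over $(t,\omega,i)$ is $\|\cdot\|_\infty$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute; in particular they do not depend on $n$.

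The state $X\in\mathbb R^n$ and the square-integrable $\mathcal F$-adapted control $u\in\mathbb R^m$ satisfy
\[
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=x,
\]
and the cost to be minimized is
\[
\E\Big[\langle G(\alpha_T)X(T),X(T)\rangle+\int_0^T\big(\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big)dt\Big].
\]
The coefficients are evaluated at $(t,\alpha_t)$. We make the assumptions of \cite{CL}.

\smallskip\noindent
$(\mathscr A1)$ For each $i$, the processes $A,B,C,D,Q,S,R$ are bounded and $\mathcal F^W$-progressive, and $G(i)$ is bounded and $\mathcal F^W_T$-measurable. The matrices $Q,R,G$ are symmetric.

\smallskip\noindent
$(\mathscr A2)$ $R\ge\delta_0I$ for some $\delta_0>0$, $Q-S^\top R^{-1}S\ge0$, and $G\ge0$.

\subsection{The Riccati equation and the optimal flow}
Put $\widehat R=R+D^\top PD$ and $\Theta=-\widehat R^{-1}(B^\top P+D^\top PC+D^\top\Lambda+S)$. The extended stochastic Riccati equation is
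\begin{equation}\label{ESRE}
\left\{\begin{aligned}
dP(t,i)=&-\Big[\big(PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Theta^\top\widehat R\Theta\big)(t,i)\\
&\qquad+\textstyle\sum_jq_{ij}P(t,j)\Big]dt+\Lambda(t,i)\,dW(t),\\
P(T,i)=&\ G(i),\qquad i\in\mathcal M.
\end{aligned}\right.
\end{equation}
For its solvability we refer to \cite{Ta,WLXZ,CL}. Here the solution is taken as given.

\begin{definition}
A \emph{system} consists of data satisfying $(\mathscr A1)$ and $(\mathscr A2)$, together with an $\mathcal F^W$-adapted, $\mathbb S^n$-valued solution of \eqref{ESRE} such that $P\ge0$ is bounded and $\E\int_0^T|\Lambda(t,i)|^2dt<\infty$. For $\kappa>0$, let $\mathscr C_n(\kappa)$ be the class of systems with state dimension $n$, any control dimension, and
\[
\|DR^{-1}D^\top\|_\infty\,\|P\|_\infty\le\kappa .
\]
\end{definition}

The \emph{optimal flow} of a system is the solution of
\begin{equation}\label{flow}
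d\X=(A+B\Theta)(t,\alpha_t)\X\,dt+(C+D\Theta)(t,\alpha_t)\X\,dW,\qquad \X(0)=I.
\end{equation}
The coefficients are almost surely square integrable in time. Hence $\X$ exists, is unique, and has positive determinant. Its critical inverse exponent over the class is
\[
p_n(\kappa)=\sup\Big\{p\ge0:\ \E\sup_{t\le T}\|\X(t)^{-1}\|^p<\infty\ \text{ for every system in }\mathscr C_n(\kappa)\Big\}.
\]
Throughout, $K=\sqrt{1+\kappa}$.

\subsection{Main results}
Our first result gives the exact exponent for the determinant.

\begin{theorem}\label{th-a}
Let $n\ge1$ and $\kappa>0$. Every system in $\mathscr C_n(\kappa)$ satisfies
\[
\E\sup_{t\le T}\big(\det\X(t)\big)^{-p}<\infty\qquad\text{for}\quad 0<p<\frac{2}{n(K-1)}.
\]
For each $p>2/(n(K-1))$, some system in $\mathscr C_n(\kappa)$ has $\E(\det\X(T))^{-p}=\infty$.
\end{theorem}

The second result concerns the inverse matrix.

\begin{theorem}\label{th-b}
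\begin{itemize}
\item[\rm(i)] For all $n\ge1$ and $\kappa>0$, $\ \dfrac1{p_n(\kappa)}\le\dfrac{nK-1}2$, with equality when $n=1$.
\item[\rm(ii)] As $\kappa\to0$, uniformly in $n\ge1$,
\[
\frac1{p_n(\kappa)}=\Big(\frac\kappa4+\frac{n\kappa^2}{64}\Big)\big(1+O(\kappa^{1/8})\big).
\]
\item[\rm(iii)] As $\kappa\to\infty$, uniformly in $n\ge1$,
\[
\frac1{p_n(\kappa)}=\frac{n\sqrt\kappa}2\big(1+O(\kappa^{-1/4}\log\kappa)\big).
\]
\end{itemize}
\end{theorem}

All our counterexamples have $A,B,C,Q,S=0$, $R=I$, $\|D\|\le1$ and $0\le G\le\kappa I$. They do not depend on the regime.

\begin{corollary}\label{cor}
We have $1/p_n(\kappa)\asymp\kappa+n\kappa^2$ for $\kappa\le1$, and $1/p_n(\kappa)\asymp n\sqrt\kappa$ for $\kappa\ge1$. The threshold $\kappa_n=\sup\{\kappa:p_n(\kappa)>2\}$ satisfies
\[
\kappa_1=3,\qquad\lim_{n\to\infty}\sqrt n\,\kappa_n=4\sqrt2 .
\]
\end{corollary}
\begin{proof}
The function $1/p_n$ is nondecreasing. With (ii) and (iii), this gives the first claim. By (i), $p_1(\kappa)>2$ if and only if $K<2$. By (ii), $1/p_n(c/\sqrt n)\to c^2/64$ for each $c>0$.
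\end{proof}

\begin{remark}
Each $\X_k(\cdot,i)$ in \eqref{CL} is the optimal flow of a system whose data are frozen at regime $i$, so our estimates apply to it. Conversely, if $q_{ii}=0$ and the data do not depend on the regime, then $\X_k(\cdot,i)=\X$ for all $k\ge1$. So \eqref{CL} can fail for every $\kappa>\kappa_n$. This limits the estimate \eqref{CL}, not the solvability of \eqref{ESRE}. We do not determine $p_n(\kappa)$ exactly for fixed $n\ge2$ and $\kappa$, nor do we treat moments of exactly critical order.
\end{remark}

\section{Moment estimates}
In this section we fix a system in $\mathscr C_n(\kappa)$. The symbol $O_*$ allows constants that depend on the system.

\subsection{Auxiliary estimates}
For a real c\`adl\`ag process $Y$ and a pathwise integrable process $\gamma$, define
\[
\sigma(Y)=\inf\Big\{s>0:\ \E\exp\Big(\frac1s\sup_{t\le T}Y_t\Big)<\infty\Big\},\qquad\sigma[\gamma]=\sigma\Big(\int_0^\cdot\gamma\,dt\Big).
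\]
The functional $\sigma$ is monotone and positively homogeneous, and it is subadditive by H\"older's inequality. Write $Y\simeq Y'$ if $\sigma(|Y-Y'|)=0$. In that case $\sigma(Y)=\sigma(Y')$. Every bounded process is $\simeq0$.

For $\lambda>0$, the maximal inequality for exponential supermartingales gives
\begin{equation}\label{exp}
\sigma\Big(\int c\,dW-\frac\lambda2\int c^2dt\Big)\le\frac1\lambda .
\end{equation}
Optimizing over $\lambda$ here and in $2|cc'|\le\lambda c^2+c'^2/\lambda$, we get, when $\sigma[c^2]$ and $\sigma[c'^2]$ are finite,
\begin{equation}\label{CS}
\sigma\Big(\int c\,dW\Big)\le\sqrt{2\sigma[c^2]},\qquad\sigma[|cc'|]\le\sqrt{\sigma[c^2]\,\sigma[c'^2]}.
\end{equation}

The next lemma is standard; compare \cite{CL}.

\begin{lemma}\label{le-a}
We have $\sigma[1+|\Lambda(t,\alpha_t)|]=0$ and $\E\sup_t\|\X(t)\|^2<\infty$.
\end{lemma}
\begin{proof}
Since $\tr(P\Theta^\top\widehat R\Theta)\ge0$, the bounded process $|P(t,i)|^2$ has drift at least $\frac12|\Lambda(t,i)|^2-O_*(1)$. Hence $\int\Lambda(t,i)dW$ is a BMO martingale. The quadratic variation of a continuous BMO martingale has a finite exponential moment \cite[Theorem 2.2]{Ka}, so $\sigma[|\Lambda(\cdot,i)|^2]<\infty$. By \eqref{CS} with $c'=1$, $\sigma[|\Lambda(\cdot,i)|]=0$. Summing over $i$ gives the first claim.

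Let $X=\X x$, $u=\Theta X$ and $\bar u=u+R^{-1}SX$. By It\^o's formula, the sum of $\langle P(t,\alpha_t)X,X\rangle$ and the running cost accumulated up to $t$ is a nonnegative local martingale. The running cost is at least $\delta_0|\bar u|^2$, so $\E\int_0^T|\bar u|^2dt<\infty$. Since $X$ solves a linear equation with bounded coefficients and input $\bar u$, the second claim follows.
\end{proof}

Choose $d_0>0$ with $\|DR^{-1}D^\top\|_\infty\le d_0$ and $d_0\|P\|_\infty\le\kappa$. Given a normalizing constant $a_0>0$, set
\[
\Sigma=a_0(I+d_0P),\qquad\Gamma=a_0d_0\Lambda,\qquad N=(a_0d_0)^{-1}D\widehat R^{-1}D^\top ,
\]
all evaluated at $(t,\alpha_t)$. From $D^\top D\le d_0R$ we get $D^\top\Sigma D\le a_0d_0\widehat R$, that is, $\|\Sigma^{1/2}D\widehat R^{-1/2}\|^2\le a_0d_0$. Therefore
\begin{equation}\label{con}
a_0I\le\Sigma\le a_0(1+\kappa)I,\qquad0\le N\le\Sigma^{-1}.
\end{equation}
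For a fixed vector $\xi_0\ne0$, let $\xi=(\X^{-1})^\top\xi_0$ and $e=\xi/|\xi|$. Then $1/p_n(\kappa)$ is the supremum of $\sigma(\log|\xi|)$ over all systems in $\mathscr C_n(\kappa)$ and all $\xi_0$. The terms of highest order in $\Gamma$ form the \emph{principal system}
\begin{equation}\label{prin}
d\Sigma=\Gamma N\Gamma\,dt+\Gamma\,dW,\qquad d\X=-N\Gamma\X\,dW,\qquad d\xi=(d\Sigma)N\xi .
\end{equation}
For a function $F$ of these variables, let $\cA F$ and $\cD F$ be the coefficients of $dt$ and $dW$ that It\^o's formula would give if \eqref{prin} held exactly. A \emph{test function} is a function of $(\Sigma,e)$ that is $C^2$ near the compact set $\{a_0I\le\Sigma\le a_0(1+\kappa)I,\ |e|=1\}$.

\begin{lemma}\label{le-b}
If $F$ is $\log\det\X$, $\log|\xi|$ or a test function, then $F\simeq\int\cA F\,dt+\int\cD F\,dW$. Moreover, let $Y=\int b\,dt+\int c\,dW$. For $\lambda>0$ and test functions $F$ and $f$ with $f>0$,
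\begin{align}
\sigma(Y)&\le\frac1\lambda+\sigma\Big[b+\cA F+\frac\lambda2(c+\cD F)^2\Big],\label{key1}\\
\sigma(Y)&\le1+\sigma\Big[b+\frac{c^2}2+\frac{\cA f+c\,\cD f}f\Big].\label{key2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{ESRE}, the true equation for $\Sigma$ differs from \eqref{prin} by $O_*(1+|\Gamma|)dt$ and by jumps at the jump times of $\alpha$. The coefficients of \eqref{flow} are $\widehat A=O_*(1+|\Gamma|)$ and $\widehat C=-N\Gamma+O_*(1)$, and
\[
d\xi=(\widehat C^2-\widehat A)^\top\xi\,dt-\widehat C^\top\xi\,dW .
\]
So, with constants that also depend on $F$, the difference $dF-\cA F\,dt-\cD F\,dW$ consists of $O_*(1+|\Gamma|)dt$, of $O_*(1)dW$, and of bounded jumps at the jump times of $\alpha$. The first part is $\simeq0$ by Lemma \ref{le-a}, and the second by \eqref{CS}. So is the third, because the number of jumps is stochastically dominated by a Poisson variable.

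A test function is bounded, so $Y\simeq\int(b+\cA F)dt+\int(c+\cD F)dW$. Now \eqref{exp} gives \eqref{key1}. Taking $F=\log f$ and $\lambda=1$ gives \eqref{key2}.
\end{proof}

\subsection{Negative moments of the determinant}
\begin{proof}[Proof of the estimates in Theorem \ref{th-a} and Theorem \ref{th-b}(i)]
We proceed in four steps.

\smallskip\noindent\textbf{Step 1. (The test function)}
Take $a_0=1/K$, so that $K^{-1}I\le\Sigma\le KI$. Fix $K_1>K$ and put $q=2/(K_1-1)$. For $1/K_1<s<K_1$, let $\hat s=\max(s,1/s)$ and
\[
h(s)=\frac q2\log\hat s+\log(K_1-\hat s),\qquad y(s)=\frac{\hat s}{K_1-\hat s},\qquad\beta(s)=y(s)-\frac q2\ge0 .
\]
Then $g(s):=sh'(s)=-\operatorname{sgn}(s-1)\beta(s)$ vanishes at $1$, and $sg'(s)=-y(1+y)$. Thus $h$ is $C^2$, and $F=\tr h(\Sigma)$ is a test function. Set
\[
L=\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad J=I-2\Sigma^{1/2}N\Sigma^{1/2},\qquad M=JL .
\]
By \eqref{con}, $\|J\|\le1$. For $Y=-\log\det\X-\frac12\log\det\Sigma$, It\^o's formula gives
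\[
\cD Y=-\tfrac12\tr M,\qquad\cA Y=\tfrac18(\tr L^2+\tr M^2).
\]
We shall prove the pointwise inequality
\begin{equation}\label{goal}
q\cA Y+\cA F+\frac1{2n}(q\cD Y+\cD F)^2\le0 .
\end{equation}

\smallskip\noindent\textbf{Step 2. (Reduction to pairs of eigenvalues)}
Work in an eigenbasis of $\Sigma$. By continuity we may assume that the eigenvalues $s_i$ are distinct and different from $1$. Write $g_i=g(s_i)$, and similarly $y_i$ and $\beta_i$. The second derivative of $F$ in the direction $\Gamma$ is $\sum_{i,j}\frac{h'(s_i)-h'(s_j)}{s_i-s_j}\Gamma_{ij}^2$, where the quotient means $h''(s_i)$ if $i=j$. It follows that
\[
\cD F=\sum_ig_iL_{ii},\qquad\cA F=-\frac12\sum_{i,j}g_iL_{ij}M_{ji}+\frac14\sum_{i,j}\chi_{ij}L_{ij}^2,
\]
where $\chi_{ij}=(g_i-g_j)\frac{s_i+s_j}{s_i-s_j}$ for $i\ne j$, and $\chi_{ii}=-2y_i(1+y_i)$.

We enlarge the left side of \eqref{goal} in two ways. First, by Cauchy--Schwarz its last term is at most $\frac12\sum_i(g_iL_{ii}-\frac q2M_{ii})^2$. Second, we add
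\[
\frac{q+1}4\sum_iy_i\sum_j(L_{ji}^2-M_{ji}^2),
\]
which is nonnegative since $\|J\|\le1$. In the resulting quadratic form, the terms containing $l=L_{ii}$ and $t=M_{ii}$ add up to
\[
-\frac{q+1}4\big(\beta_il^2+2g_ilt+\beta_it^2\big)\le0,
\]
because $|g_i|=\beta_i$. For $i<j$, the terms containing $l=L_{ij}$, $t=M_{ji}$ and $r=M_{ij}$ add up to
\[
\Phi=\frac q4(l^2+tr)-\frac l2(g_it+g_jr)+\frac{\chi_{ij}}2l^2+\frac{q+1}4\big(y_i(l^2-t^2)+y_j(l^2-r^2)\big).
\]
By homogeneity and continuity, it remains to show that $\Phi\le0$ for $l=1$ and all real $t,r$.

\smallskip\noindent\textbf{Step 3. (The inequality $\Phi\le0$)}
The form $\Phi$ is unchanged by $(s_i,s_j,t,r)\mapsto(1/s_i,1/s_j,-t,-r)$, so there are two cases.

Suppose that $s_i,s_j>1$. Then $\chi_{ij}=-(y_i+y_j+2y_iy_j)$. Using $2tr\le t^2+r^2$ and $y_iy_j\ge\frac q4(y_i+y_j)$, we find
\[
4\Phi\le-\beta_i(1-t)^2-qy_it^2-\beta_j(1-r)^2-qy_jr^2\le0 .
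\]

Suppose instead that $s_i=a>1$ and $s_j=1/b<1$. Replace $r$ by $-r$, and put
\[
\rho=\frac{ab+1}{ab-1},\qquad w_a=\frac{K_1}{K_1-a},\qquad\psi_a(t)=2(a-1)(t-\rho)+(a+1)(1-t^2),
\]
with $w_b,\psi_b$ defined in the same way. We have
\[
\chi_{ij}=-(\beta_i+\beta_j)\rho,\qquad\beta_i=\frac q2w_a(a-1),\qquad(q+1)y_i=\frac q2\big(w_a(a+1)-1\big),
\]
and likewise for $j$ and $b$. Hence
\[
\frac8q\Phi=(t-r)^2+w_a\psi_a(t)+w_b\psi_b(r).
\]
By symmetry assume $a\ge b$. Then $w_a\ge w_b\ge1$, and $\max\psi_a=2(a-1)\big(\frac{a^2+1}{a^2-1}-\rho\big)\le0$. So $\frac8q\Phi\le w_b\Psi$, where $\Psi=(t-r)^2+\psi_a(t)+\psi_b(r)$. With $t_0=\rho-\frac{2b}{ab-1}$ and $r_0=\rho-\frac{2a}{ab-1}$, expansion gives
\[
\Psi=-a(t-t_0)^2-2(t-t_0)(r-r_0)-b(r-r_0)^2 .
\]
This is nonpositive since $ab>1$, and \eqref{goal} is proved.

\smallskip\noindent\textbf{Step 4. (Conclusion)}
Lemma \ref{le-b} with $\lambda=1/n$ gives $\sigma(qY)\le n$. Since $\log\det\Sigma$ is bounded, letting $K_1\downarrow K$ yields
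\[
\sigma(-\log\det\X)\le n(K-1)/2 .
\]
This is the estimate in Theorem \ref{th-a}. Next, $\|\X^{-1}\|\le\|\X\|^{n-1}/\det\X$, and $\sigma(\log\|\X\|)\le1/2$ by Lemma \ref{le-a}. Therefore $\sigma(\log\|\X^{-1}\|)\le(nK-1)/2$. This proves the inequality in Theorem \ref{th-b}(i), and with it the upper bound in (iii).
\end{proof}

\subsection{The inverse matrix under weak coupling}
For small $\kappa$ we use the notation
\begin{equation}\label{small}
\ep=\frac\kappa{\kappa+2},\qquad\theta=1+n\ep,\qquad a_0=1-\ep,\qquad\Sigma=I+\ep Z .
\end{equation}
The first constraint in \eqref{con} becomes $\|Z\|\le1$.

\begin{proof}[Proof of the upper bound in Theorem \ref{th-b}(ii)]
It suffices to show, for $\ep$ below an absolute constant, that
\begin{equation}\label{up}
\sigma(\log|\xi|)\le\ep\Big(\frac12+\frac{n\ep}{16}+O(\ep^{1/8}\theta)\Big).
\end{equation}
Write $\Gamma=\ep U$, $\mu=\|U\|$, $\eta=Ze$ and $\nu=1/(1-\ep)\le2$, so that $0\le N\le\nu I$. From \eqref{prin},
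\[
\cD Z=U,\qquad\cA Z=\ep UNU,\qquad|\cD e|\lesssim\ep\mu,\qquad|\cA e|\lesssim\ep^2\mu^2 .
\]
The product rule then gives
\begin{equation}\label{eta}
\cD\eta=Ue+O(\ep\mu),\qquad\cA\eta=U\,O(\ep\mu)+O(\ep^2\mu^2),
\end{equation}
where $O(\cdot)$ stands for a vector with the indicated bound on its Euclidean norm.

\smallskip\noindent\textbf{Step 1. (The size of $U$)}
Let $\delta=\ep^{1/4}$, $\rho=(\delta^2+|Z|^2/n)^{1/2}$ and $\tau=\tr(ZU)/(n\rho^2)$. Then
\[
\cA\rho=\frac{V+2\ep\tr(ZUNU)}{2n\rho},\qquad V:=|U|^2-n\rho^2\tau^2=|U-\tau Z|^2+n\delta^2\tau^2 .
\]
Since $\mu\le|U-\tau Z|+|\tau|$ and $|U|\le|U-\tau Z|+\sqrt n|\tau|$, Cauchy--Schwarz gives
\[
\mu^2\le(n+\delta^{-2})V/n,\qquad|U|^2\le(1+\delta^{-2})V .
\]
As $|\tr(ZUNU)|\le2|U|^2$, we obtain $\cA\rho\ge(1-8\sqrt\ep)V/(2n\rho)$. The test function $f=1+\delta-\rho$ is positive, and $\rho f\le(1+\delta)^2/4$. Hence
\[
-\frac{\cA f}f\ge\frac{2(1-8\sqrt\ep)}{(1+\delta)^2(n+\delta^{-2})}\,\mu^2 .
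\]
Apply \eqref{key2} with $b$ equal to the right side and $c=0$. This yields
\begin{equation}\label{mu}
\ep\,\sigma[\mu^2]\le\frac{n\ep}2+O(\ep^{1/4}\theta)\lesssim\theta .
\end{equation}

\smallskip\noindent\textbf{Step 2. (The size of $U$ in the directions $e$ and $\eta$)}
By \eqref{eta}, $\cA|\eta|^2=|Ue|^2+O(\ep\mu^2)$. Use \eqref{key2} with $f=2-|\eta|^2$, $b=\frac12|Ue|^2$ and $c=0$. With \eqref{mu} and \eqref{CS}, we get
\[
\sigma[|Ue|^2]\lesssim\theta,\qquad\sigma[\mu|Ue|]\lesssim\ep^{-1/2}\theta .
\]
Next, $\cD(Z\eta)=U\eta+O(|Ue|+\ep\mu)$ and $\cA(Z\eta)=O(\mu|Ue|+\ep\mu^2)$. So
\[
\cA|Z\eta|^2=|U\eta|^2+O(\mu|Ue|+\ep\mu^2).
\]
The same argument with $f=2-|Z\eta|^2$ gives $\sigma[|U\eta|^2]\lesssim\ep^{-1/2}\theta$ and $\sigma[\mu|U\eta|]\lesssim\ep^{-3/4}\theta$. Put $\zeta=\ep\mu(|Ue|+|U\eta|)+\ep^2\mu^2$. We conclude that
\begin{equation}\label{err}
\sigma[\zeta]\lesssim\ep^{1/4}\theta,\qquad\sigma\Big(\int O(\ep\mu)\,dW\Big)\lesssim\sqrt{\ep\theta}\le\ep^{1/4}\theta .
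\end{equation}

\smallskip\noindent\textbf{Step 3. (The drift of $\log|\xi|$)}
Since $\|2N/\nu-I\|\le1$, we can write $Ne=\frac\nu2(e+z)$ with $|z|\le1$. Then
\begin{align*}
\cD\log|\xi|&=\frac{\nu\ep}2\big(\langle Ue,e\rangle+\langle Ue,z\rangle\big),\\
\cA\log|\xi|&=\ep^2\Big(\frac12|UNe|^2+\langle NUe,UNe\rangle-\langle Ue,Ne\rangle^2\Big)\le\frac{\nu^2\ep^2}8\mu^2+O(\ep\zeta).
\end{align*}
By \eqref{mu} and \eqref{err},
\begin{equation}\label{drift}
\sigma[\cA\log|\xi|]\le\ep\Big(\frac{n\ep}{16}+O(\ep^{1/4}\theta)\Big).
\end{equation}

\smallskip\noindent\textbf{Step 4. (The martingale part of $\log|\xi|$)}
The test function $F=\langle\eta,e\rangle$ has $\cD F=\langle Ue,e\rangle+O(\ep\mu)$ and $\cA F=O(\zeta)$. By Lemma \ref{le-b} and \eqref{err},
\begin{equation}\label{m1}
\sigma\Big(\int\langle Ue,e\rangle\,dW\Big)\lesssim\ep^{1/4}\theta .
\end{equation}
For the other term, let $\varrho=1+\ep^{1/8}$ and take Burkholder's function $f=(\varrho-|\eta|)\exp(|\eta|/\varrho)$. Its gradient is $-\exp(|\eta|/\varrho)\,\eta/\varrho$, so it is $C^2$. Write $v=\cD\eta$, $v_z=\langle v,z\rangle$ and $v_\eta=\langle v,\eta\rangle/|\eta|$, with $v_\eta=0$ if $\eta=0$. For $c=v_z/\varrho$,
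\[
\frac{c^2}2f+c\,\cD f+\frac12\nabla^2f[v,v]=\frac{\exp(|\eta|/\varrho)}{2\varrho^2}\Big(\varrho(v_z^2-|v|^2)-|\eta|(v_z+v_\eta)^2\Big)\le0 .
\]
By \eqref{eta}, the remaining part of $\cA f/f$ satisfies
\[
\frac{\langle\nabla f,\cA\eta\rangle}f=-\frac{\langle\eta,\cA\eta\rangle}{\varrho(\varrho-|\eta|)}\lesssim\ep^{-1/8}\zeta .
\]
So \eqref{key2} and \eqref{err} give $\sigma(\int c\,dW)\le1+O(\ep^{1/8}\theta)$. Since $\langle Ue,z\rangle=\varrho c+O(\ep\mu)$,
\[
\sigma\Big(\int\langle Ue,z\rangle\,dW\Big)\le1+O(\ep^{1/8}\theta).
\]
Together with \eqref{drift} and \eqref{m1}, this proves \eqref{up}.
\end{proof}

\section{Sharpness of the estimates}
We build solutions of \eqref{prin} forward in time, and then read off the control problem.

\subsection{Auxiliary constructions}
Fix $a_0>0$. A \emph{move} is a smooth curve $r\mapsto(\Sigma(r),N(r))$ on an interval $[r_-,r_+]$ that satisfies \eqref{con} and
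\begin{equation}\label{move}
\tfrac12\Sigma''=\Sigma'N\Sigma',
\end{equation}
together with a starting point $r_0\in(r_-,r_+)$. To perform it, we run $r$ as a continuous martingale until it reaches an endpoint. It ends at $r_+$ with probability $(r_0-r_-)/(r_+-r_-)$. A constant curve serves as a coin toss.

A \emph{strategy} is a sequence of moves that starts from a deterministic $\Sigma$ and almost surely terminates. Each move is chosen according to the previous outcomes and starts at the current value of $\Sigma$. The vector $\xi$ follows $d\xi=(d\Sigma)N\xi$.

\begin{lemma}\label{le-c}
For every strategy there is a system in $\mathscr C_n(\kappa)$, of the special form described after Theorem \ref{th-b}, such that $(\X(T)^{-1})^\top\xi_0$ is the final value of $\xi$.
\end{lemma}
\begin{proof}
Replacing $(\Sigma,N)$ by $(\Sigma/a_0,a_0N)$, we may assume that $a_0=1$. Let $t_k=T(1-2^{-k})$. Perform the $k$-th move on $[t_{k-1},t_k)$ with $dr=(t_k-t)^{-1/2}dW$; it ends before $t_k$ almost surely. Put $\Gamma=(t_k-t)^{-1/2}\Sigma'(r)$ while it runs, and $\Gamma=N=0$ when no move is running. By \eqref{move}, $d\Sigma=\Gamma N\Gamma dt+\Gamma dW$. The bounded process $|\Sigma|^2$ has drift at least $|\Gamma|^2$, so $\E\int_0^T|\Gamma|^2dt<\infty$.

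Let $P=\Sigma-I$, $\Lambda=\Gamma$ and $H=I-N^{1/2}PN^{1/2}$. From $N^{1/2}\Sigma N^{1/2}\le I$ and $P\le\frac\kappa{1+\kappa}\Sigma$, we get $H\ge N$ and $H\ge I/(1+\kappa)$. Then $D=N^{1/2}H^{-1/2}$ satisfies
\[
D^\top D\le I,\qquad I+D^\top PD=H^{-1},\qquad D(I+D^\top PD)^{-1}D^\top=N .
\]
In every regime take this $D$, together with $R=I$, $G=P(T)$ and $A,B,C,Q,S=0$. Since $\sum_jq_{ij}=0$, the pair $(P,\Lambda)$ solves \eqref{ESRE}. Also $0\le P\le\kappa I$, and \eqref{prin} holds exactly.
\end{proof}

We use two kinds of move. In both, \eqref{move} and the formula for $\xi$ follow by substitution.

\smallskip\noindent\emph{Block moves.} On a fixed orthogonal decomposition of $\mathbb R^n$, let $\Sigma=\Sigma_1\oplus\Sigma_2$ with $\Sigma_1$ and $\Sigma_2^{-1}$ affine in $r$, and let $N=0\oplus\Sigma_2^{-1}$. Then $\xi_1$ and $\Sigma_2^{-1}\xi_2$ stay constant. Either block may be absent. In particular, we can run a single eigenvalue $s$ as a martingale, which leaves $\xi$ unchanged. We can also run $1/s$ as a martingale, which changes the corresponding coordinate of $\xi$ in proportion to $s$.

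\smallskip\noindent\emph{Shears} ($n\ge2$). Let $v$ be a unit eigenvector of $\Sigma$, with eigenvalue $s_0$. Choose the sign of $v$ and a unit vector $w\perp v$ so that $\xi=\xi_vv+\xi_ww$ with $\xi_v,\xi_w\ge0$, and put $c=\langle\Sigma w,w\rangle$. We change only the eigenvalue $s$ of $v$, and take
\[
r=\frac1{c+s},\qquad N=\frac{(v+w)(v+w)^\top}{c+s}.
\]
Here $N\le\Sigma^{-1}$ by Cauchy--Schwarz, since $c+s=\langle\Sigma(v+w),v+w\rangle$. Only the $v$-coordinate of $\xi$ changes:
\begin{equation}\label{shear}
\xi^{\rm new}=\xi+(\xi_v+\xi_w)\,\tau v,\qquad\tau=\frac{s-s_0}{c+s_0},\qquad\E\frac\tau{1+\tau}=0 .
\end{equation}

\begin{lemma}\label{le-d}
Let $\mathcal R$ be a nonempty set of pairs $(\Sigma,\xi)$ with $\xi\ne0$, and let $0<\pi<1$ and $g>0$. Suppose that from each pair in $\mathcal R$ there is a strategy, called a round, which succeeds with probability $\pi$. Suppose that on success it ends in $\mathcal R$, and that the expected increment of $\log|\xi|$ given success is at least $g$. Then for every $p>g^{-1}\log(1/\pi)$, some system in $\mathscr C_n(\kappa)$ has $\E\|\X(T)^{-1}\|^p=\infty$. In particular,
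\[
\frac1{p_n(\kappa)}\ge\frac g{\log(1/\pi)} .
\]
\end{lemma}
\begin{proof}
Choose $\pi'<1$ with $\pi'\pi\exp(pg)>1$. Repeat rounds, stopping at the first failure. After each success, also stop with probability $1-\pi'$. By Jensen's inequality and successive conditioning, the event of stopping voluntarily after exactly $k$ successes contributes at least $(1-\pi')(\pi'\pi\exp(pg))^k|\xi_0|^p$ to the $p$-th moment of the final $\xi$. This is unbounded in $k$. Apply Lemma \ref{le-c}.
\end{proof}

\subsection{Completion of the proofs}
\begin{proof}[Proof of sharpness in Theorem \ref{th-a} and Theorem \ref{th-b}(i), (iii)]
Take $a_0=1/K$.

\smallskip\noindent\textbf{Step 1. (A scalar loop)}
Let $1<1+\gamma<b\le K$, and consider an eigenvalue $s=1$. Run $1/s$ as a martingale until $s\in\{1+\gamma,1/b\}$. If $s=1+\gamma$, run $s$ as a martingale until $s\in\{1,b\}$. The loop succeeds if $s$ returns to $1$. This has probability
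\[
\pi_\gamma=\frac{b-1-\gamma}{b-(1+\gamma)^{-1}},\qquad\text{and}\qquad\lim_{\gamma\to0}\frac{1-\pi_\gamma}\gamma=\frac2{b-1}.
\]
On success, the corresponding coordinate of $\xi$ is multiplied by $1+\gamma$. On failure, it is multiplied by at least $1/b$.

For $n=1$, take $b=K$ and use the loop as a round, with $\gamma$ small. By Lemma \ref{le-d}, for every $p>2/(K-1)$ some scalar system has $\E\X(T)^{-p}=\infty$. This gives equality in Theorem \ref{th-b}(i). Multiplying the data of a scalar system by $I_n$ multiplies its flow by $I_n$, so the new determinant is the $n$-th power of the scalar flow. This completes the proof of Theorem \ref{th-a}.

\smallskip\noindent\textbf{Step 2. (Strong coupling)}
Let $K$ be large, $b=\sqrt K$ and $\mathcal R=\{(I,\xi):\xi\ne0\}$. A round treats the coordinates $j=1,\dots,n$ in turn, as follows.

If $|\xi_j|<|\xi|/(8K)$, first shear the $j$-th eigenvalue $s$ from $1$ to $\{1/2,2\}$. In \eqref{shear} we have $|\tau|\ge1/(4K)$ and $\xi_v+\xi_w\ge|\xi|$. So the new $|\xi_j|$ is at least $1/(8K)$ times the old $|\xi|$. Then run whichever of $s$ and $1/s$ equals $2$ as a martingale until it reaches $\{1,b\}$. It reaches $1$ with probability $(b-2)/(b-1)$.

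Whether or not this preparation was needed, if now $s=1$, repeat the loop of Step 1 until its first failure. In the end $s=b^{\pm1}$, and the increment of $\log|\xi|$ is at least
\[
(\text{number of successful loops})\cdot\log(1+\gamma)-\log(8Kb).
\]
As $\gamma\to0$, $\frac{\pi_\gamma}{1-\pi_\gamma}\log(1+\gamma)\to\frac{b-1}2$. For small $\gamma$, the expected increment is therefore at least $b/2-O(\log K)$.

When all coordinates have been treated, $\Sigma=bI\oplus b^{-1}I$. Perform the single block move $\Sigma=rI\oplus r^{-1}I$ from $r=b$ to $\{1,K\}$. The round succeeds if $r$ ends at $1$, and in that case this move does not decrease $|\xi|$. Whatever happened before, success has probability $\pi=(K-b)/(K-1)$. Lemma \ref{le-d} gives
\[
\frac1{p_n(\kappa)}\ge\frac{n\,(b/2-O(\log K))}{\log\frac{K-1}{K-b}}=\frac{nK}2\big(1-O(K^{-1/2}\log K)\big).
\]
This completes the proof of Theorem \ref{th-b}(iii).
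\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th-b}(ii)]
Use the notation \eqref{small}, with $\ep$ small and $\delta=\ep^{1/8}\le1/8$. Call $n$ \emph{moderate} if $n\le\ep^{-3/2}$. Let $\mathcal R$ consist of the pairs with $\xi\neq0$ for which some orthonormal basis $v_1,\dots,v_n$ satisfies
\[
Zv_1=0,\qquad Zv_j=\pm\tfrac12v_j\quad(j\ge2),
\]
and, if $n$ is moderate, also $\xi=|\xi|v_1$. A round consists of Steps 1--3.

\smallskip\noindent\textbf{Step 1. (Spending the eigenvalues one at a time)}
Order $v_2,\dots,v_n$ by increasing $|\langle\xi,v_j\rangle|$. In this order, shear each corresponding eigenvalue of $Z$ until it reaches $\pm(\frac12+\delta)$.

In one such shear, $|\tau|\le\ep$. The two possible values of $\tau$ have product $-\ep^2\delta(1+\delta)/(c+s_0)^2$, and $c+s_0=2+O(\ep)$. The variance of a centered two-valued variable is minus the product of its values. Applying this to $\tau/(1+\tau)$, and noting that $\tau\ge\tau/(1+\tau)$, we get
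\[
\E\tau^2\ge\frac{\ep^2\delta}4-O(\ep^3),\qquad\E\tau\ge0 .
\]
Normalize $|\xi|=1$ just before this shear, and let $\beta=\xi_v+\xi_w\in[1,\sqrt2]$. By \eqref{shear}, $|\xi^{\rm new}|^2=1+x$ with $x=2\xi_v\beta\tau+\beta^2\tau^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\E\log|\xi^{\rm new}|\ge\frac{\ep^2\delta}8-O(\ep^3+\ep^2\xi_v^2).
\]
A shear changes only its own coordinate. So when $k$ coordinates remain, including the current one, our ordering gives $\xi_v^2\le1/k$. As $\sum_{k\le n}1/k\lesssim\sqrt n\le\ep^{-1/2}\theta$, the total expected increment of $\log|\xi|$ is at least
\begin{equation}\label{gain}
\frac{n\ep^2\delta}8-O(\ep^{3/2}\theta).
\end{equation}
This step cannot fail.

\smallskip\noindent\textbf{Step 2. (Realignment, for moderate $n$ only)}
In this case every shear in Step 1 had $\xi_v=0$. So $|\xi|^2$ has grown by a factor of at most $(1+\ep^2)^n=1+O(\sqrt\ep)$, while $\langle\xi,v_1\rangle$ is unchanged. Hence there is a rotation $\mathcal O$ with $\mathcal Ov_1=\xi/|\xi|$ and $\|\mathcal O-I\|\lesssim\ep^{1/4}$.

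Perform the block move with $N=0$ given by
\[
Z+r(\mathcal OZ\mathcal O^\top-Z),\qquad r_0=0,\qquad r\in[-c_0\ep^{-1/4},1].
\]
Since $\|Z\|\le5/8$, these matrices have norm at most $1$ if $c_0>0$ is a small absolute constant. The move succeeds if it ends at $r=1$. This has a fixed probability $1-O(\ep^{1/4})$. On success, rename $\mathcal Ov_j$ as $v_j$. The vector $\xi$ has not changed, and again $\xi=|\xi|v_1$.

\smallskip\noindent\textbf{Step 3. (Restoring the eigenvalues together)}
We perform two block moves. Each has $r_0=0$ and $r\in[-(1-2\delta)/\delta,1]$, and succeeds if it ends at $1$. Each success has probability $(1-2\delta)/(1-\delta)$.

In the first move, the eigenvalues of $Z$ on $v_2,\dots,v_n$ are $\pm(\frac12+\delta-\frac{r\delta}2)$, with their current signs. The block $\Sigma_2$ acts on $\mathbb Rv_1$ and equals $1/(1-r\ep\delta)$. In the second move $N=0$. The eigenvalues of $Z$ are then $\pm(\frac12+\frac\delta2-\frac{r\delta}2)$ on $v_2,\dots,v_n$, and $(1-r)\delta/(1-\ep\delta)$ on $v_1$. In both moves $\|Z\|\le1$ throughout. If both succeed, we are back in $\mathcal R$, and the $v_1$-coordinate of $\xi$ has been multiplied by $1/(1-\ep\delta)$.

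\smallskip\noindent\textbf{Step 4. (Conclusion)}
The round succeeds if all moves in Steps 2 and 3 do. Its success probability $\pi$ does not depend on the outcome of Step 1. Since $\ep^{1/4}=\delta^2$,
\[
\log(1/\pi)\le2\delta+O(\delta^2).
\]
If $n$ is moderate, Step 3 adds at least $\ep\delta$ to $\log|\xi|$. Otherwise it adds a nonnegative amount, and $\ep\delta\le\ep^{3/2}\theta$. In both cases, by \eqref{gain}, Lemma \ref{le-d} applies with $g=\delta(\ep+n\ep^2/8)-O(\ep^{3/2}\theta)$. Hence
\[
\frac1{p_n(\kappa)}\ge\Big(\frac\ep2+\frac{n\ep^2}{16}\Big)\big(1-O(\ep^{1/8})\big).
\]
Since $\ep=\frac\kappa2(1+O(\kappa))$, this and \eqref{up} prove Theorem \ref{th-b}(ii).
\end{proof}

\end{document}
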